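\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\MMD}{\widehat{\mathrm{MMD}}{}^2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-Sample Unbiased Variance of MMD by Reduction to the Real Line: A Short Proof for Unbalanced Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhong, Yang, Gong and Fu proved that the variance of the Maximum Mean Discrepancy (MMD) statistic has an explicit unbiased estimator, made of five U-statistics, when the sample sizes need not be equal. We give a short proof of this theorem. Two observations are set aside, and the others are projected onto the difference of their feature vectors. The textbook estimators of a variance and of a squared difference of means, applied to these real numbers and summed over the choice of pair, give the required U-statistics. One conditioning step proves that they are unbiased, and Lagrange's identity gives their matrix formulas. The proof uses no general theory of U-statistics, no expansion into uncentered moments, and no inclusion--exclusion.
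\end{abstract}

\section{Introduction}

The Maximum Mean Discrepancy (MMD) compares two distributions through the distance between their mean embeddings in a reproducing kernel Hilbert space \cite{gretton}. Its square has a standard unbiased estimator, and error bars for that estimator require an estimate of its variance. Sutherland and Deka \cite{sutherland} gave an unbiased variance estimator for the paired statistic with equal sample sizes. Wei et al.\ \cite{wei} studied unequal sizes through generalized U-statistics. Zhong et al.\ \cite[Theorem~5]{zhong} then wrote the variance as a combination of two first-order and three second-order components, and estimated each one without bias from row sums and Frobenius norms of the kernel matrices.

The proof in \cite{zhong} has three stages. Eight conditional variances are inserted into the formula of Sen \cite{sen}, and the result is simplified. The five components are expanded into uncentered moments. Finally, fourteen auxiliary estimators are assembled by inclusion--exclusion over coinciding indices, as in \cite{sutherland}.

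Parts of the theorem have other proofs. For Euclidean data the variance formula appears in Chen and Qin \cite{chenqin}, with a shorter derivation in \cite{hu}. The second-order estimators appear in \cite{czz,lichen}, and it is a familiar device to estimate these components from differences of observations \cite{himeno,hu} or from leave-two-out means \cite{chenqin}. Zhang \cite{zhang} identifies the second-order estimators as residual mean squares of an additive model; that argument concerns the highest-order Hoeffding component. For the total variance of a U-statistic, one can subtract from its square the average product over disjoint subsamples \cite{wanglindsay}. This is immediately unbiased, but the components and their matrix formulas remain to be found. Le~Minh \cite{leminh} recovers components in a general two-way setting by inverting the relations between overlap averages.

We treat the first- and second-order components by a single argument. The difference $d$ of two feature vectors from the first sample satisfies $\E[d\otimes d]=2C_\PP$, where $C_\PP$ is the covariance operator. Every component involving $C_\PP$ is therefore half the expectation of a variance, or of a squared difference of means, in the random direction $d$. The remaining observations are independent of $d$, so what is left is an elementary estimation problem on the real line. This reduction is our contribution. The estimator it produces is exactly that of \cite{zhong}.

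Section~\ref{sec:bg} fixes the notation and proves the variance formula. Section~\ref{sec:main} proves the theorem and records some consequences, and Section~\ref{sec:ex} works through an example. Appendix~\ref{app} puts the formulas printed in \cite{zhong} over common denominators to show that they agree with ours. No cited result is used in the proofs.

\section{Background}\label{sec:bg}

\subsection{Maximum Mean Discrepancy}

Let $X_1,\dots,X_n\sim\PP$ and $Y_1,\dots,Y_m\sim\QQ$ be mutually independent. Let $k$ be a measurable positive definite kernel with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. The mean embedding and covariance operator of $\PP$ are
\[
\mu_\PP=\E\phi(X_1),\qquad C_\PP=\E\big[(\phi(X_1)-\mu_\PP)\otimes(\phi(X_1)-\mu_\PP)\big],
\]
and likewise for $\QQ$. Put $\Delta\mu=\mu_\PP-\mu_\QQ$. We make only the usual assumptions under which these integrals exist, as in \cite{wei}: $\mathcal H$ is separable, and $\E k(X_1,X_1)$ and $\E k(Y_1,Y_1)$ are finite. By Cauchy--Schwarz, the inner product of two independent square-integrable vectors is square-integrable. Hence all the expectations below converge absolutely.

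Write $(n)_r=n(n-1)\cdots(n-r+1)$. A \emph{generalized U-statistic} of degree $(r,t)$ is the average of a fixed function over all ordered choices of $r$ distinct indices in the first sample and $t$ distinct indices in the second. Symmetrizing the function within each sample does not change this average. The MMD statistic
\begin{equation}\label{eq:mmd}
\MMD=\frac1{(n)_2}\sum_{i\ne i'}k(X_i,X_{i'})+\frac1{(m)_2}\sum_{j\ne j'}k(Y_j,Y_{j'})-\frac2{nm}\sum_{i,j}k(X_i,Y_j)
\end{equation}
is the average of $\ip{\phi(X_i)-\phi(Y_j)}{\phi(X_{i'})-\phi(Y_{j'})}$ over $i\ne i'$ and $j\ne j'$.

\subsection{Variance of the MMD statistic}

The five variance components are
\begin{gather*}
\nu_\PP=\ip{\Delta\mu}{C_\PP\Delta\mu},\qquad \nu_\QQ=\ip{\Delta\mu}{C_\QQ\Delta\mu},\\
\tau_\PP=\|C_\PP\|_\HS^2,\qquad \tau_\QQ=\|C_\QQ\|_\HS^2,\qquad \tau_{\PP\QQ}=\ip{C_\PP}{C_\QQ}_\HS .
\end{gather*}
The next proof is the classical decomposition of Hoeffding \cite{hoeffding}, which here amounts to centering the feature vectors; compare \cite{hu}.

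\begin{proposition}\label{prop:var}
For $n,m\ge2$, we have $\mathrm{Var}(\MMD)=V_1+V_2$, where
\[
V_1=\frac4n\nu_\PP+\frac4m\nu_\QQ,\qquad
V_2=\frac2{(n)_2}\tau_\PP+\frac2{(m)_2}\tau_\QQ+\frac4{nm}\tau_{\PP\QQ}.
\]
\end{proposition}

\begin{proof}
Let $\xi_i=\phi(X_i)-\mu_\PP$ and $\eta_j=\phi(Y_j)-\mu_\QQ$. Substituting $\phi(X_i)-\phi(Y_j)=\Delta\mu+\xi_i-\eta_j$ gives
\begin{align*}
\MMD-\|\Delta\mu\|^2={}&\frac2n\sum_i\ip{\Delta\mu}{\xi_i}-\frac2m\sum_j\ip{\Delta\mu}{\eta_j}\\
&+\frac2{(n)_2}\sum_{i<i'}\ip{\xi_i}{\xi_{i'}}+\frac2{(m)_2}\sum_{j<j'}\ip{\eta_j}{\eta_{j'}}-\frac2{nm}\sum_{i,j}\ip{\xi_i}{\eta_j}.
\end{align*}
The inner products on the right have mean zero. Any two of them are uncorrelated, because some centered vector occurs linearly in one and is absent from the other. By independence and $\ip{f}{h}^2=\ip{f\otimes f}{h\otimes h}_\HS$, their variances in the five sums are $\nu_\PP,\nu_\QQ,\tau_\PP,\tau_\QQ,\tau_{\PP\QQ}$, respectively. Adding the variances of all terms proves the formula.
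\end{proof}

\subsection{Unbiased estimation on the real line}

For $u,w\in\mathbb R^p$, Lagrange's identity reads
\begin{equation}\label{eq:lag}
\sum_{l<l'}(u_l-u_{l'})(w_l-w_{l'})=p\,u^\top w-(\one^\top u)(\one^\top w),
\end{equation}
where $\one$ is a vector of ones. For $u\in\mathbb R^p$ and $v\in\mathbb R^q$ with $p,q\ge2$, put
\begin{align}
s^2(u)&=\frac{p\|u\|^2-(\one^\top u)^2}{(p)_2},\label{eq:s}\\
g(u,v)&=\frac{(\one^\top u)^2-\|u\|^2}{(p)_2}-\frac{2(\one^\top u)(\one^\top v)}{pq}+\frac{(\one^\top v)^2-\|v\|^2}{(q)_2}.\label{eq:g}
\end{align}
The first is the sample variance, which is the average of $\frac12(u_l-u_{l'})^2$ over $l\ne l'$. The second is \eqref{eq:mmd} for the kernel $k(x,y)=xy$ on $\mathbb R$, which is the average of $(u_l-v_j)(u_{l'}-v_{j'})$ over $l\ne l'$ and $j\ne j'$. So if $u$ and $v$ are independent i.i.d.\ samples with finite variances, then
\begin{equation}\label{eq:scalar}
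\E\,g(u,v)=(\E u_1-\E v_1)^2,\qquad \E\,s^2(u)=\mathrm{Var}(u_1),\qquad \E\,s^2(v)=\mathrm{Var}(v_1).
\end{equation}

\section{Unbiased estimation of the MMD variance by reduction to the real line}\label{sec:main}

\subsection{Construction and unbiasedness of the estimator}

Let $n,m\ge4$, which is the range where the formulas of \cite{zhong} are defined. For a pair $i<i'$, form the function $d=\phi(X_i)-\phi(X_{i'})$ and evaluate it at all the other observations:
\[
u=\big(d(X_l)\big)_{l\ne i,i'}\in\mathbb R^{n-2},\qquad v=\big(d(Y_j)\big)_{j}\in\mathbb R^m .
\]
The dependence of $d,u,v$ on the pair is left implicit. Define
\begin{equation}\label{eq:def}
\widehat\nu_\PP=\frac1{(n)_2}\sum_{i<i'}g(u,v),\qquad
\widehat\tau_\PP=\frac1{(n)_2}\sum_{i<i'}s^2(u),\qquad
\widehat\tau_{\PP\QQ}=\frac1{(n)_2}\sum_{i<i'}s^2(v),
\end{equation}
and define $\widehat\nu_\QQ$ and $\widehat\tau_\QQ$ by exchanging the two samples.

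To evaluate these sums, let $A$ be the matrix $(k(X_i,X_l))_{i,l}$ with its diagonal replaced by zeros, and let $B=(k(X_i,Y_j))_{i,j}$. Denote their margins by
\[
a=A\one,\qquad b=B\one,\qquad c=B^\top\one,\qquad \alpha=\one^\top a,\qquad \beta=\one^\top b.
\]
We have $u_l=A_{il}-A_{i'l}$ and $v_j=B_{ij}-B_{i'j}$. Thus $\one^\top v=b_i-b_{i'}$. Also $\one^\top u=a_i-a_{i'}$, since the omitted entries $A_{ii'}$ and $A_{i'i}$ cancel. Lagrange's identity \eqref{eq:lag} now gives
\begin{equation}\label{eq:S}
\begin{aligned}
S_{aa}&:=\textstyle\sum_{i<i'}(\one^\top u)^2&&=n\|a\|^2-\alpha^2,\\
S_{ab}&:=\textstyle\sum_{i<i'}(\one^\top u)(\one^\top v)&&=n\,a^\top b-\alpha\beta,\\
S_{bb}&:=\textstyle\sum_{i<i'}(\one^\top v)^2&&=n\|b\|^2-\beta^2,\\
S_A&:=\textstyle\sum_{i<i'}\|u\|^2&&=(n-1)\|A\|_F^2-\|a\|^2,\\
S_B&:=\textstyle\sum_{i<i'}\|v\|^2&&=n\|B\|_F^2-\|c\|^2.
\end{aligned}
\end{equation}
In the last two lines it is applied to the $n-1$ off-diagonal entries of each column of $A$, and to each column of $B$. Inserting \eqref{eq:s} and \eqref{eq:g} into \eqref{eq:def}, we read off
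\begin{equation}\label{eq:matrix}
\begin{gathered}
\widehat\nu_\PP=\frac{S_{aa}-S_A}{(n)_4}-\frac{2S_{ab}}{m(n)_3}+\frac{S_{bb}-S_B}{(n)_2(m)_2},\\
\widehat\tau_\PP=\frac{(n-2)S_A-S_{aa}}{(n)_4},\qquad
\widehat\tau_{\PP\QQ}=\frac{mS_B-S_{bb}}{(n)_2(m)_2}.
\end{gathered}
\end{equation}
These are the matrix formulas of \cite{zhong} with like terms collected (Appendix~\ref{app}).

\begin{theorem}[Zhong et al.\ \cite{zhong}]\label{thm:main}
For $n,m\ge4$, each of $\widehat\nu_\PP,\widehat\nu_\QQ,\widehat\tau_\PP,\widehat\tau_\QQ,\widehat\tau_{\PP\QQ}$ is a generalized U-statistic and is unbiased for the corresponding component. Consequently,
\[
\widehat V_1=\frac4n\widehat\nu_\PP+\frac4m\widehat\nu_\QQ,\qquad
\widehat V_2=\frac2{(n)_2}\widehat\tau_\PP+\frac2{(m)_2}\widehat\tau_\QQ+\frac4{nm}\widehat\tau_{\PP\QQ}
\]
are unbiased for $V_1$ and $V_2$, and $\widehat V=\widehat V_1+\widehat V_2$ is unbiased for $\mathrm{Var}(\MMD)$.
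\end{theorem}

\begin{proof}
Condition on $X_i$ and $X_{i'}$. Since $d(z)=\ip{d}{\phi(z)}$, the vectors $u$ and $v$ are then independent i.i.d.\ real samples, with means $\ip d{\mu_\PP}$, $\ip d{\mu_\QQ}$ and variances $\ip d{C_\PP d}$, $\ip d{C_\QQ d}$. By \eqref{eq:scalar}, the conditional means of $g(u,v)$, $s^2(u)$ and $s^2(v)$ are
\[
\ip d{Td}\qquad\text{with}\quad T=\Delta\mu\otimes\Delta\mu,\quad C_\PP,\quad C_\QQ,\quad\text{respectively}.
\]
As $d$ is the difference of two independent vectors with the same mean and with covariance $C_\PP$, we have $\E[d\otimes d]=2C_\PP$. Hence $\E\ip d{Td}=2\ip{C_\PP}{T}_\HS$, which equals $2\nu_\PP$, $2\tau_\PP$ and $2\tau_{\PP\QQ}$ in the three cases. There are $(n)_2/2$ pairs, so the estimators \eqref{eq:def} are unbiased.

Writing $g$ and $s^2$ as averages shows that they are the generalized U-statistics, of degrees $(4,2)$, $(4,0)$ and $(2,2)$, of the functions
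\begin{equation}\label{eq:kernels}
\tfrac12\big(d(x_3)-d(y_1)\big)\big(d(x_4)-d(y_2)\big),\qquad
\tfrac14\big(d(x_3)-d(x_4)\big)^2,\qquad
\tfrac14\big(d(y_1)-d(y_2)\big)^2,
\end{equation}
where $d=\phi(x_1)-\phi(x_2)$. Exchanging the samples covers $\widehat\nu_\QQ$ and $\widehat\tau_\QQ$, and Proposition~\ref{prop:var} completes the proof.
\end{proof}

\subsection{Compact form and quasi-linear computation}

The representation \eqref{eq:def} also shortens the final formula. Let $w^X=a/(n-2)-b/m\in\mathbb R^n$, and define $w^Y\in\mathbb R^m$ by exchanging the samples.

\begin{corollary}\label{cor}
For all data with $n,m\ge4$, the estimates $\widehat\tau_\PP,\widehat\tau_\QQ,\widehat\tau_{\PP\QQ}$ and $\widehat V_2$ are nonnegative, and
\begin{equation}\label{eq:compact}
\widehat V=\frac4n s^2(w^X)+\frac4m s^2(w^Y)-\frac{2\widehat\tau_\PP}{(n-1)_2}-\frac{2\widehat\tau_\QQ}{(m-1)_2}-\frac{4\widehat\tau_{\PP\QQ}}{nm}.
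\end{equation}
\end{corollary}

\begin{proof}
Sample variances are nonnegative, which gives the first claim. In terms of sample means, \eqref{eq:g} is $g(u,v)=(\bar u-\bar v)^2-s^2(u)/p-s^2(v)/q$. For the pair $i<i'$ we have $\bar u-\bar v=w^X_i-w^X_{i'}$. Summing over pairs gives
\[
\widehat\nu_\PP=s^2(w^X)-\frac{\widehat\tau_\PP}{n-2}-\frac{\widehat\tau_{\PP\QQ}}m .
\]
The last function in \eqref{eq:kernels} is $\frac14\ip{\phi(x_1)-\phi(x_2)}{\phi(y_1)-\phi(y_2)}^2$, so exchanging the samples leaves $\widehat\tau_{\PP\QQ}$ unchanged. Substituting the displayed identity and its counterpart for $\widehat\nu_\QQ$ into $\widehat V$ gives \eqref{eq:compact}.
\end{proof}

Nonnegativity of $\widehat V_2$ was observed numerically in \cite{zhong}, and it also follows from the residual representation in \cite{zhang}. Formula \eqref{eq:compact} is an explicit MMD form of the bias-corrected jackknife in \cite[Proposition~7]{leminh}.

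For completeness, we recall the fast evaluation of \cite{zhong}, which extends that of Bodenham and Kawahara \cite{bodenham}. Let $k(x,y)=e^{-|x-y|/\sigma}$ on $\mathbb R$, and sort the $N=n+m$ observations as $z_1\le\dots\le z_N$. Let $\epsilon_t\in\{0,1\}$ indicate whether $z_t$ comes from a chosen one of the two samples. The sums $R_t=\sum_{r<t}\epsilon_r k(z_t,z_r)$ satisfy
\[
R_1=0,\qquad R_{t+1}=(R_t+\epsilon_t)\,e^{-(z_{t+1}-z_t)/\sigma},
\]
and a backward scan gives the sums over $r>t$. This yields all the row and column sums. Repeating the scans with $\sigma/2$ squares the kernel and yields the Frobenius norms. By \eqref{eq:S} and \eqref{eq:matrix}, computing $\widehat V$ takes $\mathcal O(N\log N)$ time and $\mathcal O(N)$ memory.

\section{Numerical example}\label{sec:ex}

The construction can be followed by hand. Take $k(x,y)=xy$, with first sample $(0,1,2,3)$ and second sample $(0,0,1,2,2)$. Table~\ref{tab} lists the summands of \eqref{eq:def}. Dividing the totals by $(4)_2=12$ gives $\widehat\nu_\PP=-2/3$, $\widehat\tau_\PP=13/6$ and $\widehat\tau_{\PP\QQ}=5/3$.

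\begin{table}[h]
\centering
\caption{Exact values of the scalar estimates for $n=4$, $m=5$}\label{tab}
\smallskip
\begin{tabular}{lrrrrrrr}
\toprule
$(X_i,X_{i'})$&$(0,1)$&$(0,2)$&$(0,3)$&$(1,2)$&$(1,3)$&$(2,3)$&Total\\
\midrule
$g(u,v)$&$1.8$&$-0.8$&$-1.8$&$-2.2$&$-4.8$&$-0.2$&$-8$\\
$s^2(u)$&$0.5$&$8$&$4.5$&$4.5$&$8$&$0.5$&$26$\\
$s^2(v)$&$1$&$4$&$9$&$1$&$4$&$1$&$20$\\
\bottomrule
\end{tabular}
\end{table}

For these data, $a=(0,5,8,9)$, $b=(0,5,10,15)$, $c=(0,0,6,12,12)$, $\|A\|_F^2=98$ and $\|B\|_F^2=126$. The formulas of \cite{zhong}, reproduced in Appendix~\ref{app}, return the same three values.

\section{Conclusion}

The unbiased variance estimator of \cite{zhong} follows from three elementary facts.
\begin{itemize}
\item[(1)] Variances of uncorrelated terms add. This gives the population formula once the feature vectors are centered.
\item[(2)] The scalar estimators $s^2$ and $g$ are unbiased. Applied along the difference of two feature vectors, they estimate all five components.
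\item[(3)] Lagrange's identity evaluates sums over pairs. This gives the matrix formulas on which the quasi-linear algorithm rests.
\end{itemize}

\appendix
\section{Agreement with the printed sub-estimators}\label{app}

In the notation of \cite{zhong}, $A=\tilde{\mathbf K}_{\mathbf{XX}}$ and $B=\mathbf K_{\mathbf{XY}}$. With their terms grouped in twos, the formulas in Section~3.1 of that paper read
\[
\widehat\nu_\PP=D_1-2D_2+D_3,\qquad \widehat\tau_\PP=D_4-D_1,\qquad \widehat\tau_{\PP\QQ}=D_5-D_3,
\]
where
\begin{align*}
D_1&=\frac{\|a\|^2-\|A\|_F^2}{(n)_3}-\frac{\alpha^2-4\|a\|^2+2\|A\|_F^2}{(n)_4}&&=\frac{S_{aa}-S_A}{(n)_4},\\
D_2&=\frac{a^\top b}{m(n)_2}-\frac{\alpha\beta-2a^\top b}{m(n)_3}&&=\frac{S_{ab}}{m(n)_3},\\
D_3&=\frac{\|b\|^2-\|B\|_F^2}{n(m)_2}-\frac{\beta^2-\|b\|^2-\|c\|^2+\|B\|_F^2}{(n)_2(m)_2}&&=\frac{S_{bb}-S_B}{(n)_2(m)_2},\\
D_4&=\frac{\|A\|_F^2}{(n)_2}-\frac{\|a\|^2-\|A\|_F^2}{(n)_3}&&=\frac{S_A}{(n)_3},\\
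D_5&=\frac{\|B\|_F^2}{nm}-\frac{\|c\|^2-\|B\|_F^2}{m(n)_2}&&=\frac{S_B}{m(n)_2}.
\end{align*}
In each line, the last equality puts the first fraction over the denominator of the second. The result is \eqref{eq:matrix}. The formulas for $\widehat\nu_\QQ$ and $\widehat\tau_\QQ$ in \cite{zhong} are obtained by exchanging the samples, as ours are.

\end{document}
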